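# The Time–Sample Trade-off for Learning with Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric loss functions are noise-tolerant when clean labels dominate. That guarantee concerns a global minimizer of the population risk, and leaves open how much data and computation learning requires. We determine the trade-off between the two for models whose output is the class index and is a polynomial of degree $s$ in $d$ parameters. Suppose that the clean label has probability at least $\alpha$ at every input and leads each wrong label by a constant gap. For every $1\le b\le d$, we learn the clean classifier from
$$n=\tilde O\big(b\,(d/b)^{s\lfloor 1/\alpha\rfloor}\big)$$
examples in time $k\,n^{O(b)}$, where $k$ is the number of classes. The input distribution is arbitrary, the noise is unknown and instance-dependent, and most labels may be wrong. In particular, $d^{1+\kappa}$ examples suffice for subexponential time, for every $\kappa>0$. When $\alpha<1/2$ and $1/\alpha$ is not an integer, we prove a low-degree lower bound that matches the whole curve up to logarithmic factors, and a corresponding statistical query bound. The algorithm trains a new asymmetric loss whose predictions are spectral counts of the parameters consistent with each label.

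## 1. Introduction

Robust losses are a standard response to label noise. Symmetric losses tolerate several kinds of noise (Ghosh et al., 2017). Zhou et al. (2021) identified a broader principle: if the clean label is more likely than any single wrong label, then an *asymmetric* loss is minimized by the clean prediction. Later work has enlarged this family (Wang et al., 2025; Hu and Ma, 2026). Ease of optimization motivates all these losses, but their guarantees take optimization for granted. The noisy risk is generally nonconvex in the parameters, and the obvious way to minimize it takes exponential time.

Algorithmic results cover parts of the problem. Diakonikolas et al. (2021b) and Chen et al. (2020) learn linear models with general inputs, provided that clean labels form a majority. List-decodable regression allows a clean fraction $\alpha<1/2$. Karmalkar et al. (2019) and Raghavendra and Yau (2020) solve it with $d^{O(1/\alpha^4)}$ Gaussian examples, using certifiable anti-concentration. Diakonikolas et al. (2021a) prove a statistical query bound of $d^{\Omega(1/\sqrt\alpha)}$ for that problem.

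Smooth trade-offs between time and data are known for random constraint satisfaction and tensor PCA (Raghavendra et al., 2017; Wein et al., 2019). Guruswami et al. (2022) extend them to Boolean constraints on worst-case sets of a few variables. These methods rely on random inputs or on local Boolean structure. A learner facing an arbitrary, possibly ill-conditioned input distribution has neither.

In this paper we obtain such a trade-off for every input distribution. Our contributions are as follows.

- We introduce a spectral asymmetric loss. Its predictions need not sum to one, but any $\lfloor1/\alpha\rfloor+1$ of them nearly obey the constraints of a probability vector. This is enough for the clean label to prevail.
- We give a learner that attains $n=\tilde O(b(d/b)^{s\lfloor1/\alpha\rfloor})$ for every computational budget $b$, for linear and nonlinear models. It interpolates between polynomial time and nearly linear sample size.
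- We prove matching lower bounds for every degree $s$ when $1/\alpha>2$ is not an integer. Thus the noise and the model determine the exponent through the single product $s\lfloor1/\alpha\rfloor$.

## 2. Preliminaries

### 2.1 Risk Minimization

Inputs $\mathbf x$ are drawn from an arbitrary distribution and have clean labels $y(\mathbf x)\in[k]$, where $k\ge2$. The clean error of a classifier $g$ is $\operatorname{err}(g)=\Pr[g(\mathbf x)\ne y(\mathbf x)]$. The learner may output any classifier.

**Assumption 1.** Each input specifies a known polynomial $F_{\mathbf x}$ on $\mathbb R^d$ of degree at most $s$. The absolute values of its coefficients sum to at most $K$, where $K\ge k$. There is an unknown $\theta^*$ with $\|\theta^*\|_2\le1/2$ such that $y(\mathbf x)=F_{\mathbf x}(\theta^*)$ almost surely.

The bound on $\theta^*$ is a choice of scale, and our sample bounds depend on $K$ only logarithmically. The dependence on $\mathbf x$ is unrestricted. Examples include linear models on any features ($s=1$), low-rank matrix models ($s=2$), two-layer quadratic networks ($s=3$), and low-rank tensor models. A model with exact one-hot outputs $f_1,\dots,f_k$ is covered by taking $F=\sum_i i f_i$.

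Exact outputs cannot simply be replaced by an argmax of scores. With an argmax, optimal learning is already hard for polynomial statistical query algorithms when the scores are linear (Nasser and Tiegel, 2022; Diakonikolas et al., 2025).

Running time counts real arithmetic operations and powers, with symmetric eigendecompositions at polynomial cost.

### 2.2 Label Noise Model

The learner sees i.i.d. pairs $(\mathbf x,\tilde y)$. Write $w_i=\Pr[\tilde y=i\mid\mathbf x]$ and $y=y(\mathbf x)$. We use a quantitative form of the clean-labels-domination assumption of Zhou et al. (2021).

**Assumption 2.** For known $\alpha,\delta\in(0,1]$ and every $\mathbf x$, we have $w_y\ge\alpha$ and $w_y\ge\delta+\max_{i\ne y}w_i$.

The weights are otherwise unknown and may vary arbitrarily with $\mathbf x$. Throughout, set
$$T=\lfloor1/\alpha\rfloor,\qquad t=sT,\qquad \gamma=\min\Big\{\delta,\frac{\alpha(T+1)-1}{T}\Big\}\in(0,1].$$
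Assumption 2 then gives
$$\max_{i\ne y}w_i\le w_y-\gamma,\qquad \sum_{i\ne y}w_i\le T(w_y-\gamma).\tag{1}$$
We treat $s,\alpha,\delta$ as constants. The notation $\tilde O$ hides factors polynomial in $\log(dK/\varepsilon)$, where $\varepsilon$ is the target error.

### 2.3 Asymmetric Loss Functions

A loss $L$ is asymmetric on weights with unique maximum $w_y$ if $\sum_iw_iL(\mathbf u,i)$ is minimized only at the one-hot vector $\mathbf e_y$. The loss $1-u_i$ has this property on the probability simplex.

One way to use it is to maintain a distribution over parameters and let $u_i$ be the probability of predicting $i$. This is economical in samples but takes exponential time. We construct a cheaper substitute for these probabilities.

## 3. Spectral Asymmetric Loss

We first define the loss and establish its asymmetry. We then give the learner and show that its trade-off is optimal. All proofs are in the supplementary material.

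### 3.1 Definition

Let $\phi_j(\theta)$ list all $D_j=\binom{d+j}{j}$ monomials of degree at most $j$. A *state* consists of a degree $j$ and a positive definite $D_j\times D_j$ matrix $Q$. Informally, $\theta$ remains plausible while $\phi_j(\theta)^\top Q\phi_j(\theta)$ is small. Put
$$\Lambda=(4K)^{2T},\qquad p=\frac{\ln(1+\gamma/2)}{\ln\Lambda}<\frac1{10},\qquad \Phi=\operatorname{tr}Q^{-p}.$$
Since $p$ is small, $\Phi$ behaves like the dimension of the span of the plausible vectors $\phi_j(\theta)$. Distorting $Q$ by a factor as large as $\Lambda$ changes $\Phi$ by a factor of at most $1+\gamma/2$. This is why we need no conditioning assumption on the inputs.

Encode label $i$ as
$$v(i)=\frac1{T+1}\big(1,\,i/K,\,\dots,\,(i/K)^T\big)^\top.$$
Given $\mathbf x$ and a state with $j\ge t$, define the matrix $A$ by the polynomial identity
$$A\phi_j(\theta)=v(F_{\mathbf x}(\theta))\otimes\phi_{j-t}(\theta).$$
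Multiplication by a monomial selects coordinates. Hence each of the $T+1$ blocks of $A$ has norm at most $1/(T+1)$, and $\|A\|\le1$. Let $E$ be the range of $A$, and define
$$H=(AQ^{-1-p}A^\top)^{1/(1+p)},\qquad V_i=E\cap\big(v(i)\otimes\mathbb R^{D_{j-t}}\big).$$
We regard $H$ as a positive definite operator on $E$. Let $P_i$ be the orthogonal projection of $E$ onto $H^{-1/2}V_i$.

**Definition 1.** The *spectral predictions* and the *spectral asymmetric loss* are
$$u_i=\frac{\operatorname{tr}(H^pP_i)}{\rho},\qquad L(\mathbf u,i)=1-u_i,\qquad\text{where }\rho=\operatorname{tr}H^p.$$
The state predicts $h=\arg\max_iu_i$, taking the smallest index in a tie. Its *doubt* is $\sigma=1-u_h$.

### 3.2 Properties of the Loss

Each $u_i$ lies in $[0,1]$. Their sum is not constrained to be one, but small sets of labels are controlled.

**Theorem 1 (Local normalization).** For every label $l$ and every set $S$ of at most $T$ other labels,
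$$\sum_{i\in S}u_i\le(1+\gamma/2)(1-u_l).$$

By (1), the noise has only enough mass to imitate $T$ competing labels. This local control therefore suffices.

**Theorem 2 (Asymmetry).** Under Assumption 2, spectral predictions satisfy
$$\sum_iw_iL(\mathbf u,i)-\sum_iw_iL(\mathbf e_y,i)\ \ge\ \frac\gamma2(1-u_y).$$

### 3.3 Learning with a Computational Budget

Fix an integer $b\in[1,d]$, and let $D=D_{bt}$ and $\tau=D^{-1/b}/4$. Start with $j=bt$ and $Q=I$. Call the state *unsure* at $\mathbf x$ if $\sigma\rho>\tau\Phi$, and *sure* otherwise. We use two operations.

**Update.** Given the noisy label $\tilde y$, set
$$G=\Big(u_{\tilde y}+\frac{\gamma\sigma}2\Big)I-P_{\tilde y},\qquad Q\leftarrow Q+\frac\gamma{16}A^\top H^{-1/2}GH^{-1/2}A.$$

**Localization.** Let $C_h$ be the restriction to $E$ of $(T+1)(-h,K,0,\dots,0)\otimes I$. Choose $\zeta>0$ with $D_{j-t}\zeta^p=\tau\Phi/2$, and set
$$Q\leftarrow(C_hHC_h^\top+\zeta I)^{-1},\qquad j\leftarrow j-t.$$

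An update on an unsure round decreases $\Phi$, whichever label is observed. Localization amounts to dividing by $F_{\mathbf x}(\theta)-h$, which is legitimate when the prediction $h$ is wrong. If the state was sure, this decreases $\Phi$ so much that, with high probability, it happens fewer than $b$ times. Noisy labels do not reveal these rounds, but there are few enough of them to enumerate.

**The learner.** Draw $n_1$ training examples. For each $J\subseteq[n_1]$ with $|J|<b$, make one pass from the initial state. Localize on the rounds in $J$, and update on all other unsure rounds. Among the classifiers of all states visited, return the one with the highest noisy accuracy on $n_2$ fresh examples. The values of $n_1$ and $n_2$ are given in Appendix B.

**Theorem 3 (Time–sample trade-off).** Under Assumptions 1 and 2, for every integer $1\le b\le d$ and every $\varepsilon\in(0,1)$, the learner uses
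$$n=\tilde O\Big(\frac b\varepsilon\Big(\frac db\Big)^{s\lfloor1/\alpha\rfloor}\Big)$$
examples and time $k\,n^{O(b)}$. With probability at least $9/10$, its output has clean error at most $\varepsilon$.

**Remark.** Several ingredients have precedents. Monomial lifts are used to solve polynomial equations, with and without noise (Courtois et al., 2000; Arora and Ge, 2011). Comparing a whitened projection with a multiple of the identity underlies the estimator of Tyler (1987) and robust subspace recovery (Hardt and Moitra, 2013). Trace-power potentials appear in Allen-Zhu et al. (2015), and the accounting resembles the halving algorithm (Littlestone, 1988). The trade-off for arbitrary inputs comes from Theorem 1 and the localization step.

### 3.4 Optimality of the Trade-off

We use two standard restricted models of computation. A statistic of $n$ examples has *degree* $b$ if it is a sum of arbitrary functions of at most $b$ examples each. This includes all polynomials of degree $b$, the usual proxy for time $\exp(\tilde\Theta(b))$. A *statistical query* returns the mean of a $[-1,1]$-valued function of $(\mathbf x,\tilde y)$, up to an adversarial error bounded by the tolerance.

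**Theorem 4 (Necessity).** Fix $s\ge1$ and $0<\delta<\alpha<1/2$, with $1/\alpha$ not an integer. There are constants $c,C>0$ such that, for all large $d$, there exist:

- a model with $k,K\le\operatorname{poly}(d)$ and a finite family $\{\mathcal D_\theta\}$ of distributions satisfying Assumptions 1 and 2;
- a distribution $\mathcal D_0$ on which every classifier has noisy accuracy at most $Cd^{-1/2}$.

For uniformly random $\theta$ and every integer $1\le b\le cd/\log d$, the following hold.

**(a)** If $n\le c\,b(d/b)^t$, every statistic $f$ of degree $b$ satisfies
$$\big(\mathbb E_\theta\mathbb E_{\mathcal D_\theta^n}f-\mathbb E_{\mathcal D_0^n}f\big)^2\le\frac{Cn}{b(d/b)^t}\operatorname{Var}_{\mathcal D_0^n}f.$$

**(b)** A learner making at most $2^b$ statistical queries of tolerance $C(b/d)^{t/2}$ reaches clean error at most $1/2$ with probability at most $1/4$.

A classifier with clean error at most $1/2$ has noisy accuracy at least $\alpha/2$, so a successful learner solves the testing problem in (a). Part (b) is consistent with the same curve: the standard sample size for estimating $2^b$ means to that tolerance is of order $b(d/b)^t$.

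**Corollary 1.** Fix $s,\alpha,\delta$ as in Theorem 4, a constant $\varepsilon$, and $0<\kappa<t-1$. Let $K\le\operatorname{poly}(d)$. From $d^{1+\kappa}$ examples, learning is possible in time $\exp(\tilde O(d^\beta))$, where
$$\beta=1-\frac{\kappa}{s\lfloor1/\alpha\rfloor-1}.$$
At this sample size, statistics of degree $o(d^\beta)$ have vanishing advantage in the sense of Theorem 4(a).

For example, take a linear model with up to 60% wrong labels at each input. It is learnable in polynomial time from $\tilde O(d^2)$ examples, and in time $\exp(\tilde O(\sqrt d))$ from $d^{3/2}$ examples.

## 4. Conclusion

For polynomial models, domination by clean labels yields an algorithm at every computational budget and for every input distribution. The exponent $s\lfloor1/\alpha\rfloor$ governs the entire exchange between time and data. Our lower bounds concern low-degree tests and statistical queries, and do not cover $\alpha>1/2$ or integer $1/\alpha$. Extending the trade-off to models that fit the clean labels only approximately remains open.

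# Supplementary Materials

## A. Local Normalization and Asymmetry

Orthogonal complements in this appendix are taken within $E$.

**Lemma 1.** If a linear map $C$ on $E$ vanishes on $V_l$, then $\operatorname{tr}(CHC^\top)^p\le\|C\|^{2p}(1-u_l)\rho$.

*Proof.* Choose an orthonormal basis $\{e\}$ of $V_l^\perp$ that is also $H$-orthogonal, and let $U$ have these columns. The vectors $H^{1/2}e$ form an orthogonal basis of the range of $I-P_l$. By Jensen's inequality,
$$(1-u_l)\rho=\sum_e\frac{e^\top H^{1+p}e}{e^\top He}\ge\sum_e(e^\top He)^p=\operatorname{tr}(U^\top HU)^p.$$
Since $C=CUU^\top$, the ordered nonzero eigenvalues of $CHC^\top$ are at most $\|C\|^2$ times those of $U^\top HU$. ∎

### A.1 Proof of Theorem 1

Labels with $V_i=0$ have $u_i=0$ and may be dropped. For each remaining $i\in S$, let the columns of $U_i$ be an orthonormal basis of $V_i$ that is also $H^{-1}$-orthogonal. Summing over these columns and using Jensen's inequality,
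$$\rho u_i=\sum_e\frac{e^\top H^{p-1}e}{e^\top H^{-1}e}\le\sum_e(e^\top H^{-1}e)^{-p}.\tag{2}$$

Consider the Lagrange polynomial
$$z\mapsto\prod_{i'\in(S\cup\{l\})\setminus\{i\}}\frac{Kz-i'}{i-i'}.$$
Its degree is at most $T$, and its coefficient vector has $\ell_1$ norm at most $(2K)^T$. Let $c_i\in\mathbb R^{T+1}$ be $T+1$ times that vector. Then $c_i^\top v(i')=\mathbb I(i'=i)$ for all $i'\in S\cup\{l\}$.

The operator $B_i=(v(i)c_i^\top)\otimes I$ is therefore the identity on $V_i$ and vanishes on the other $V_{i'}$ with $i'\in S\cup\{l\}$. Its norm is at most $\sqrt{T+1}(2K)^T$.

Stack the maps $U_i^\top B_i|_E$ to form $C$, and place the $U_i$ side by side to form $U$. Then $CU=I$, the map $C$ vanishes on $V_l$, and
$$\|C\|^2\le T(T+1)(2K)^{2T}\le\Lambda.$$
Conjugating $U(U^\top H^{-1}U)^{-1}U^\top\preceq H$ by $C$ gives $(U^\top H^{-1}U)^{-1}\preceq CHC^\top$.

The numbers $e^\top H^{-1}e$ in (2) are the diagonal entries of $U^\top H^{-1}U$. Convexity of $z^{-p}$ and Lemma 1 now yield
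$$\rho\sum_{i\in S}u_i\le\operatorname{tr}(U^\top H^{-1}U)^{-p}\le\operatorname{tr}(CHC^\top)^p\le\Lambda^p(1-u_l)\rho.$$
Finally, $\Lambda^p=1+\gamma/2$. ∎

### A.2 Proof of Theorem 2

By (1), $\sum_{i\ne y}w_iu_i$ is at most $w_y-\gamma$ times the largest sum of at most $T$ values $u_i$ with $i\ne y$. Theorem 1 with $l=y$ gives
$$\sum_iw_iu_i\le w_yu_y+(w_y-\gamma)(1+\gamma/2)(1-u_y)\le w_y-\frac\gamma2(1-u_y).\tag{3}$$
This is the claimed inequality. ∎

## B. The Time–Sample Trade-off

For a state, write $a=\phi_j(\theta^*)^\top Q\phi_j(\theta^*)$. Since $\|\theta^*\|_2\le1/2$, we have $1\le\|\phi_j(\theta^*)\|^2\le\sum_{i\ge0}4^{-i}=4/3$. Thus $a\le4/3$ and $\Phi=D$ initially, and at all times
$$\Phi\ge\lambda_{\min}(Q)^{-p}\ge a^{-p}.\tag{4}$$

We use the inequality of Hansen (1980): if $X\succeq0$, $\|A\|\le1$ and $0<q<1$, then $AX^qA^\top\preceq(AXA^\top)^q$. With $X=Q^{-1-p}$ and $q=1/(1+p)$, it gives $AQ^{-1}A^\top\preceq H$. Consequently $R=H^{-1/2}AQ^{-1/2}$ satisfies
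$$\|R\|\le1,\qquad RQ^{-p}R^\top=H^p.\tag{5}$$
Let $\mathbf g=H^{-1/2}A\phi_j(\theta^*)$. Since $A\phi_j(\theta^*)\in V_y$, we have
$$P_y\mathbf g=\mathbf g,\qquad\|\mathbf g\|^2\le a.\tag{6}$$
Primes denote values after an operation.

### B.1 The Two Operations

**Lemma 2 (Update).** An update preserves positive definiteness, and $\mathbb E[a'\mid Q,\mathbf x]\le a$. For every observed label,
$$\Phi'\le\Phi-\frac{p\gamma^2}{64}\sigma\rho.$$

*Proof.* By (6), (3) and $1-u_y\ge\sigma$,
$$\mathbb E[\mathbf g^\top G\mathbf g\mid Q,\mathbf x]\le\Big(\sum_iw_iu_i+\frac{\gamma\sigma}2-w_y\Big)\|\mathbf g\|^2\le0.$$
Since $a'=a+\lambda\mathbf g^\top G\mathbf g$ with $\lambda=\gamma/16$, the claim about $a'$ follows.

We have $0\le u_{\tilde y}\le1-\sigma$, so $\|G\|\le1$. Put $Z=R^\top GR$. Then $\|Z\|\le1$ and $Q'=Q^{1/2}(I+\lambda Z)Q^{1/2}\succ0$.

The function $M\mapsto\operatorname{tr}M^p$ is concave, so it lies below its tangent at $Q^{-1}$. Also $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$. Together with (5), these facts give
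$$\begin{aligned}
\Phi'&\le\Phi+p\operatorname{tr}\big(Q^{-p}((I+\lambda Z)^{-1}-I)\big)\\
&\le\Phi-p\lambda\operatorname{tr}(H^pG)+2p\lambda^2\operatorname{tr}(H^pGRR^\top G)\\
&\le\Phi-p\lambda\operatorname{tr}(H^pG)+2p\lambda^2\operatorname{tr}(H^pG^2).
\end{aligned}$$
By the definition of $u_{\tilde y}$,
$$\operatorname{tr}(H^pG)=\frac{\gamma\sigma\rho}2,\qquad\operatorname{tr}(H^pG^2)=\rho\Big(u_{\tilde y}(1-u_{\tilde y})+\frac{\gamma^2\sigma^2}4\Big).$$
If $\tilde y=h$, then $1-u_{\tilde y}=\sigma$. Otherwise Theorem 1 gives $u_{\tilde y}\le3\sigma/2$. In both cases $\operatorname{tr}(H^pG^2)\le2\sigma\rho$. The result follows from $\lambda\gamma/2-4\lambda^2=\gamma^2/64$. ∎

**Lemma 3 (Localization).** If the state is sure and $h\ne y$, localization gives $a'\le a$ and $\Phi'\le2\tau\Phi$.

*Proof.* The map $C_h$ sends $v(i)\otimes\psi\in E$ to $(i-h)\psi$. Hence $C_hH^{1/2}\mathbf g=(y-h)\phi_{j-t}(\theta^*)$, and
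$$(y-h)^2a'=\mathbf g^\top H^{1/2}C_h^\top(C_hHC_h^\top+\zeta I)^{-1}C_hH^{1/2}\mathbf g\le\|\mathbf g\|^2\le a.$$
As $|y-h|\ge1$, we get $a'\le a$.

Moreover, $C_h$ vanishes on $V_h$, and $\|C_h\|^2\le2(T+1)^2K^2\le\Lambda$. Subadditivity of $z^p$ and Lemma 1 give
$$\Phi'\le\Lambda^p\sigma\rho+D_{j-t}\zeta^p\le\tfrac32\tau\Phi+\tfrac12\tau\Phi.\qquad∎$$

### B.2 Proof of Theorem 3

**An ideal pass.** Consider the pass that updates whenever it is unsure and localizes exactly when it is sure and wrong. Stop it if its degree reaches zero. This pass depends on $\theta^*$, but it chooses each operation before seeing that round's noisy label.

By Lemmas 2 and 3, $a$ is a nonnegative supermartingale. The maximal inequality shows that $a<2^{1/p}$ throughout, except with probability at most $\frac43\,2^{-1/p}<0.01$. On this event, (4) gives $\Phi>1/2$ throughout.

The potential $\Phi$ never increases. After $b$ localizations it would be at most $D(2\tau)^b=2^{-b}$. So on this event there are fewer than $b$ localizations, the degree stays at least $t$, and the ideal pass is one of those enumerated by the learner.

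Each update multiplies $\Phi$ by at most $1-p\gamma^2\tau/64$. Every mistake triggers an update or a localization. On the same event, the number of mistakes against the clean labels is therefore at most
$$N=b+\frac{64\ln(2D)}{p\gamma^2\tau}.$$
We have $D^{1/b}\le(2ed/b)^t$ and $1/p=O(\gamma^{-1}T\log K)$. Hence
$$N=O\big(b(d/b)^t\log(2d/b)\log K\big).$$

**A good candidate.** Let $n_1=\lceil32N/(\delta\varepsilon)\rceil$. Let $\epsilon_i$ be the clean error of the ideal state before round $i$, and let $X_i$ indicate a mistake on that round. The running product
$$\prod_i\frac{2^{-X_i}}{1-\epsilon_i/2}$$
is a martingale of mean one.

Suppose that the pass completes with at most $N$ mistakes and that every $\epsilon_i$ exceeds $\delta\varepsilon/4$. Then the product is at least $2^{-N}e^{4N}\ge e^{3N}$. By Markov's inequality this has probability below $0.01$. So with probability at least $0.98$, some candidate $g_0$ has $\operatorname{err}(g_0)\le\delta\varepsilon/4$.

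**Selection.** There are at most $(n_1+1)^b$ candidates. For a candidate $g$, put
$$Y_g=\mathbb I(\tilde y=y(\mathbf x))-\mathbb I(\tilde y=g(\mathbf x)).$$
Maximizing noisy accuracy minimizes the empirical mean of $Y_g$. Assumption 2 gives
$$\delta\operatorname{err}(g)\le\mathbb EY_g\le\operatorname{err}(g),\qquad\mathbb EY_g^2\le\operatorname{err}(g).$$

Take $n_2$ to be a large constant times $b\log(n_1+1)/(\delta^2\varepsilon)$. By Bernstein's inequality and a union bound, both of the following hold with probability at least $0.95$:

- the empirical mean of $Y_{g_0}$ is below $\delta\varepsilon/2$;
- the empirical mean of $Y_g$ exceeds $\delta\varepsilon/2$ for every candidate with $\operatorname{err}(g)>\varepsilon$.

The selected classifier then has clean error at most $\varepsilon$.

**Running time.** Each prediction or operation takes time $k\operatorname{poly}(D)$. Since $D\le n_1^b$, the total is $k\,n^{O(b)}$ with $n=n_1+n_2$. ∎

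## C. Lower Bounds

We follow the conditional moment-matching approach of Diakonikolas et al. (2021a) and Damian et al. (2024). The passage from moments of pairwise correlations to the two computational bounds is as in Brennan et al. (2021). The main task is to match $2T-1$ moments while the clean label dominates at every input. Here $T\ge2$ and $\alpha<1/T$.

### C.1 A Moment-Matching Noise Model

Let $\mu$ be the law of $m^{-1/2}$ times a sum of $m$ independent uniform signs. Let $\Omega$ be its support, which has $m+1$ points.

**Lemma 4.** For some $C=C(\alpha)$ and all large $m$, there is a law $\pi$ of $(z,\tilde y)$ on $\Omega^2$ such that:

1. $\mathbb E_\pi[z^j\mid\tilde y]=\mathbb E_\mu z^j$ for all $j<2T$.
2. $\pi(\tilde y=z\mid z)\ge\alpha$, and $\pi(\tilde y=i\mid z)\le C/\sqrt m$ for $i\ne z$.
3. The marginals satisfy $\pi(z)\le C\mu(z)$ and $\pi(\tilde y)\le C/\sqrt m$.

*Proof.* We construct an approximate solution, discretize it, and correct it.

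**Construction.** For $c\in[-1,1]$, let $J_c$ be the symmetric tridiagonal $T\times T$ matrix with off-diagonal entries $\sqrt1,\dots,\sqrt{T-1}$ and diagonal $(0,\dots,0,c)$. Let $\nu_c$ be its spectral measure at $\mathbf e_1$. This is a classical quadrature rule, with positive mass on each of the $T$ distinct eigenvalues.

The moments $\mathbf e_1^\top J_c^j\mathbf e_1$ count weighted closed walks. The standard Gaussian moments $m_j$ count the same walks for the infinite matrix with zero diagonal. A closed walk needs $2T-1$ steps to use the entry $c$, and $2T$ steps to reach index $T+1$. So $\nu_c$ has moments $m_j$ for $j\le2T-2$, and its moment of order $2T-1$ is $c(T-1)!$.

Let $\nu$ be the average of $\nu_c$ over uniform $c$. It has moments $m_j$ for all $j<2T$. Its support is compact, and is infinite because $\operatorname{tr}J_c=c$.

For large $W$, let $\pi_0$ be the sum of the following two measures on pairs $(z,\tilde y)$.

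- Average over uniform $c$ the product measure whose first factor is $\nu_c$ plus an atom of mass $|c|(T-1)!\,W^{1-2T}$ at $-\operatorname{sign}(c)W$, and whose second factor is uniform on the eigenvalues of $J_c$.
- Put total mass $W^{3/2-2T}$ uniformly on $\{\pm W\}^2$.

For $1\le j<2T$, consider the signed measure on labels
$$B\mapsto\int_{\tilde y\in B}(z^j-m_j)\,d\pi_0.$$
Its total variation is $O(W^{-1/2})$. Indeed, in the first part the added atom cancels the moment of order $2T-1$ and changes the lower moments by $O(1/W)$. The second part contributes zero for odd $j$ and $O(W^{-1/2})$ for even $j$.

The conditional probability of $\tilde y=z$ is $1/T$ when $|z|<W$. At $z=\pm W$ it is $1/2-O(W^{-1/2})$. So it is at least $1/T-O(W^{-1/2})$ almost everywhere.

**Discretization.** Partition the line into intervals of length $\eta\le1$. For large $m$, each relevant interval contains $\Theta(\eta\sqrt m)$ points of $\Omega$. Spread the diagonal mass of $\pi_0$ in each $I\times I$ uniformly over the diagonal lattice points there. Spread the remaining mass in each $I\times I'$ uniformly over all its lattice pairs. Call the result $\pi_1$.

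The lower bound on the clean probability is preserved. For fixed $W$ and $\eta$, each wrong label has conditional probability $O(m^{-1/2})$, and every atom of either marginal has mass $O(m^{-1/2})$. Define
$$\Delta_j(i)=\sum_z\pi_1(z,i)(z^j-\mathbb E_\mu z^j),\qquad\Delta(i)=\sum_{j=1}^{2T-1}|\Delta_j(i)|.$$
Each label in $I'$ receives the same mass from $I\times I'$, and $z$ moves by at most $\eta$. The moments of $\mu$ converge to the $m_j$. Therefore
$$\sum_i\Delta(i)\le O(W^{-1/2})+O_W(\eta)+o_m(1).\tag{7}$$
Also $\Delta(i)=O_{W,\eta}(m^{-1/2})$ for each $i$.

**Correction.** Let $\nu_1$ be the same discretization of $\nu$. It is dominated by the $z$-marginal of $\pi_1$, and its support lies in an interval depending only on $T$.

Since $\nu$ has infinite support, its Gram matrix of $1,z,\dots,z^{2T-1}$ is invertible. For small $\eta$, the corresponding matrix for $\nu_1$ has uniformly bounded inverse. Hence there are polynomials $\psi_1,\dots,\psi_{2T-1}$, bounded on the support of $\nu_1$ by some $C_0=C_0(T)$, with
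$$\int\psi_jz^l\,d\nu_1=\mathbb I(j=l)\qquad(0\le l<2T).$$
Set $\psi_0=1+\sum_{j\ge1}(\mathbb E_\mu z^j-\mathbb E_{\nu_1}z^j)\psi_j$. The measure $\psi_0\nu_1$ has exactly the moments of $\mu$ below order $2T$. For small $\eta$ and large $m$, we have $1/2\le\psi_0\le3/2$ on the support.

Add to $\pi_1(z,i)$ the amount
$$\nu_1(z)\Big[2C_0\Delta(i)\psi_0(z)-\sum_{j\ge1}\Delta_j(i)\psi_j(z)\Big].$$
This lies in $[0,\,4C_0\Delta(i)\nu_1(z)]$ and cancels every $\Delta_j(i)$. Normalize the result to obtain $\pi$. Property 1 follows.

The correction increases the mass at any $z$ by a relative amount at most $4C_0\sum_i\Delta(i)$. Choose $W$ large, then $\eta$ small, then $m$ large. By (7) and $\alpha<1/T$, the clean probability remains at least $\alpha$. The $O(m^{-1/2})$ bounds persist because $\Delta(i)=O(m^{-1/2})$. Finally, $\mu(z)$ is at least a constant times $m^{-1/2}$ on any fixed compact interval, which gives $\pi(z)\le C\mu(z)$. ∎

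### C.2 The Hard Family

Let $r=\lfloor d/(s+1)\rfloor$ and $m=r^s$. An input consists of vectors $\mathbf x_{\mathbf i}\in\{\pm1\}^2$ indexed by $\mathbf i\in[r]^s$. For $i\in[r]$, choose independently and uniformly
$$\theta^{(1)}_i\in\{\pm\mathbf e_1,\pm\mathbf e_2\}\subset\mathbb R^2,\qquad\theta^{(2)}_i,\dots,\theta^{(s)}_i\in\{\pm1\}.$$
Define
$$\chi_{\mathbf i}=\langle\theta^{(1)}_{i_1},\mathbf x_{\mathbf i}\rangle\,\theta^{(2)}_{i_2}\cdots\theta^{(s)}_{i_s},\qquad z_\theta(\mathbf x)=m^{-1/2}\sum_{\mathbf i}\chi_{\mathbf i}.$$
Identify $\Omega$ affinely with $[m+1]$, and take $z_\theta(\mathbf x)$ as the clean label. It has degree $s$ in at most $d$ parameters. After rescaling $\theta$, Assumption 1 holds with $K=\operatorname{poly}(d)$.

To sample from $\mathcal D_\theta$, draw $(z,\tilde y)\sim\pi$, and then draw $\mathbf x$ uniformly subject to $z_\theta(\mathbf x)=z$. Since $\delta<\alpha$, Lemma 4 gives Assumption 2 for large $d$.

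Under $\mathcal D_0$, the input is uniform and $\tilde y$ is independent of it, with the same marginal as under $\pi$. Every classifier then has accuracy $O(m^{-1/2})$. Put
$$\mathcal L_\theta=\frac{d\mathcal D_\theta}{d\mathcal D_0}-1,\qquad\Gamma(\theta,\theta')=\mathbb E_{\mathcal D_0}[\mathcal L_\theta\mathcal L_{\theta'}].$$

**Lemma 5.** There are constants $c_1,C_1>0$ such that, for independent $\theta,\theta'$ and all $1\le q\le c_1d/\log d$,
$$(\mathbb E|\Gamma|^q)^{1/q}\le C_1(q/d)^t.$$

*Proof.* Under uniform inputs, the $\chi_{\mathbf i}$ are independent uniform signs. Let $e_j$ be the $j$th elementary symmetric polynomial. Then $h_j=\binom mj^{-1/2}e_j(\chi)$ is a polynomial of degree $j$ in $z_\theta$, and these polynomials form an orthonormal basis of $L^2(\mu)$. By property 1,
$$\mathcal L_\theta=\sum_{j\ge2T}\mathbb E_\pi[h_j(z)\mid\tilde y]\;h_j(z_\theta).$$
The second moment $\lambda_j$ of the $j$th coefficient is at most $\mathbb E_\pi h_j^2\le C$, by Jensen's inequality and property 3.

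Let $\xi_{\mathbf i}=\mathbb E_{\mathbf x}[\chi_{\mathbf i}\chi'_{\mathbf i}]\in\{0,\pm1\}$, where $\chi'$ corresponds to $\theta'$. Independence over $\mathbf i$ gives
$$\Gamma=\sum_{j=2T}^m\lambda_j\frac{e_j(\xi)}{\binom mj}.$$
Write $\omega=|m^{-1}\sum_{\mathbf i}\xi_{\mathbf i}|$, and let $\varphi$ be the fraction of nonzero entries of $\xi$. We claim that
$$\frac{|e_j(\xi)|}{\binom mj}\le\min\Big\{\varphi^j,\ \big(5\omega+5\sqrt{j/m}\big)^j\Big\}.\tag{8}$$
The first bound counts nonzero terms. For the second, pairing opposite signs shows that, for complex $z$,
$$\Big|\prod_{\mathbf i}(1+z\xi_{\mathbf i})\Big|\le\exp\big(m|z|^2/2+m\omega|z|\big).$$
On the circle $|z|=j/(m(\omega+\sqrt{j/m}))$ this is at most $e^{3j/2}\le5^j$. Cauchy's estimate and $\binom mj\ge(m/j)^j$ prove (8).

If $\varphi\le3/4$, then $|\Gamma|=O(\omega^{2T}+m^{-T})$. When $\omega\ge1/20$, the first bound in (8) suffices. Otherwise use the second bound for $j\le m/400$, where it is at most
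$$\big(5\omega+5\sqrt{j/m}\big)^{2T}\,2^{2T-j},$$
and use the first bound for larger $j$.

The fraction $\varphi$ is an average of $r$ independent fair bits. So $\Pr[\varphi>3/4]\le e^{-r/8}$, and on this event we use $|\Gamma|\le Cm$.

Finally, $\omega$ is the absolute value of a product of $s$ independent averages, each of $r$ independent symmetric variables in $[-1,1]$. Khintchine's inequality gives $\|\omega\|_{2Tq}\le(2Tq/r)^{s/2}$. Hence
$$\|\Gamma\|_q=O\big((q/r)^{sT}+r^{-sT}+r^se^{-r/(8q)}\big).$$
For small enough $c_1$, this is $O((q/d)^t)$. ∎

### C.3 Proof of Theorem 4

**(a)** The likelihood ratio of $n$ examples is $\mathbb E_\theta\prod_{i\le n}(1+\mathcal L_\theta(\mathbf x_i,\tilde y_i))$. Expand the product over subsets of examples. Distinct subsets give orthogonal terms under $\mathcal D_0^n$, and the terms of size greater than $b$ are orthogonal to $f$.

By Cauchy–Schwarz and Lemma 5, the squared difference of means is at most $\operatorname{Var}_{\mathcal D_0^n}f$ times
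$$\sum_{q=1}^b\binom nq\mathbb E\Gamma^q\le\sum_{q=1}^b\Big(\frac{eC_1n\,q^{t-1}}{d^t}\Big)^q\le\frac{2eC_1n}{b(d/b)^t}.$$
The last step holds when $c\le1/(2eC_1)$.

**(b)** For a query $\psi$, put $\Delta_\theta=\mathbb E_{\mathcal D_\theta}\psi-\mathbb E_{\mathcal D_0}\psi$. With $q=2b$,
$$\mathbb E_\theta\Delta_\theta^q=\big\langle\mathbb E_\theta\mathcal L_\theta^{\otimes q},\psi^{\otimes q}\big\rangle\le(\mathbb E\Gamma^q)^{1/2}.$$
Markov's inequality and Lemma 5 show that
$$|\Delta_\theta|\le4\|\Gamma\|_q^{1/2}\le C(b/d)^{t/2}$$
except with probability at most $16^{-b}$.

Fix the learner's randomness, and answer its queries with their means under $\mathcal D_0$. This fixes its queries and its output $g$. Add the query $\mathbb I(g(\mathbf x)=\tilde y)$. With probability at least $1-(2^b+1)16^{-b}\ge3/4$ over $\theta$, all these answers are valid for $\mathcal D_\theta$.

In that case the noisy accuracy of $g$ is $O(d^{-1/2}+(b/d)^{t/2})$, which is below $\alpha/2$ for large $d$. Noisy accuracy is at least $\alpha(1-\operatorname{err}(g))$, so $\operatorname{err}(g)>1/2$. ∎

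### C.4 Proof of Corollary 1

The quantity $b(d/b)^t$ is decreasing in $b$ and equals $d^{1+\kappa}$ at $b=d^\beta$. For the upper bound, apply Theorem 3 with $b$ equal to $d^\beta$ times a sufficiently large power of $\log d$. For the lower bound, apply Theorem 4(a) with $b=o(d^\beta)$. ∎
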